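# A Central Limit Theorem and a Phase Transition for Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay trains a reinforcement learning agent on transitions resampled from its own history. The classical limit theory of averaged stochastic approximation does not cover a buffer that grows while the policy filling it keeps changing. This paper develops the limit theory for that setting. When the age of replayed data is proportional to the elapsed time, the averaged iterates of a stable algorithm have the $T^{-1/2}$ rate if and only if an explicit characteristic equation has no root with real part at most $1/2$. In that case the limit is the Gaussian limit without replay plus two independent terms, caused by the age of the data and by resampling. Below the threshold, convergence is polynomially slower, whatever the batch size. In a two-action problem, linear Q-learning with uniform replay can converge at any rate $T^{-\kappa}$ with $0<\kappa<1/2$, and a standard confidence interval can have limiting coverage zero. A sublinearly growing window restores both the $T^{-1/2}$ rate and valid inference.

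## 1 Introduction

Stochastic approximation underlies temporal difference learning, SARSA and Q-learning. An agent with parameter $\theta\in\mathbb R^d$ follows a behavior policy that depends on $\theta$. Its transitions form a Markov chain on a finite set $\mathcal Z$, with transition matrix $P_\theta$ and stationary law $\pi_\theta$. Given an update direction $F(\theta,z)$, such as a feature vector times a temporal difference error, the target is a solution $\theta^*$ of $\sum_z\pi_\theta(z)F(\theta,z)=0$.

With *experience replay* (Lin, 1992; Mnih et al., 2015), the agent stores each new transition and updates on a minibatch of stored ones:
$$
Z_t\sim P_{\theta_{t-1}}(Z_{t-1},\cdot),\qquad 
\theta_t=\theta_{t-1}+\frac{\eta_t}{m}\sum_{j=1}^mF(\theta_{t-1},Z_{I_{t,j}}).\tag{1}
$$
The indices $I_{t,1},\dots,I_{t,m}\in\{1,\dots,t\}$ are i.i.d. and independent of everything generated before them. Throughout, $\theta_0$, $Z_0$ and $m$ are fixed, and $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $\alpha\in(1/2,1)$. We consider two rules for drawing indices.

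- The *window rule* draws uniformly from the latest $N_t=\lceil t^\beta\rceil$ transitions, where $\beta<1$.
- The *proportional rule* draws $\lceil tU\rceil$, where $U$ has a density $w$ of bounded variation on $(0,1]$.

The case $w\equiv1$ is *uniform replay* over the whole history, as used by Fujimoto et al. (2018). The proportional rule also covers buffers that keep a fixed fraction of the history, and polynomial recency weights.

The behavior of the average $\bar\theta_T=T^{-1}\sum_{t=0}^{T-1}\theta_t$ is well understood without replay, that is, when $I_{t,j}=t$. Write $\pi=\pi_{\theta^*}$ and $h(z)=F(\theta^*,z)$, and define
$$
A=-\sum_z\pi(z)\nabla_\theta F(\theta^*,z),\qquad B=\sum_zh(z)\,\nabla_\theta\pi_\theta(z)^\top\Big|_{\theta=\theta^*},\qquad S=\sum_z\pi(z)h(z)h(z)^\top .
$$
The matrix $B$ measures the feedback from the parameter to the data. Let $\Gamma=\lim_nn^{-1}\operatorname{Cov}\{\sum_{t\le n}h(Z_t)\}$, computed for the stationary chain with matrix $P_{\theta^*}$. Under standard conditions, and without replay,
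$$
\sqrt T(\bar\theta_T-\theta^*)\xrightarrow{d}N(0,V_0),\qquad V_0=(A-B)^{-1}\Gamma(A-B)^{-\top}\tag{2}
$$
(Polyak and Juditsky, 1992; Fort, 2015; Borkar et al., 2025). Functional versions of (2) yield online confidence intervals (Lee et al., 2022; Li et al., 2023). A buffer of bounded capacity can be absorbed into the Markov state, but a growing buffer cannot. Xia et al. (2025) treat stochastic gradient descent that resamples a fixed i.i.d. data set. By conditioning on the data, they split the limit into independent statistical and resampling parts. Our proofs use the same conditioning to isolate the resampling noise. In (1), however, the stored data are generated by earlier iterates, so earlier errors re-enter every later update.

Existing theory for replay mainly gives convergence guarantees (Szlak and Shamir, 2021; Di-Castro et al., 2022; Ramaswamy and Hüllermeier, 2022) or finite-time upper bounds for data from a fixed Markov chain (Nagaraj et al., 2020; Lim and Lee, 2023; Nakul et al., 2026). Experiments show that very large buffers can hurt (Zhang and Sutton, 2017) and that the age of the stored policies matters (Fedus et al., 2020). To our knowledge, the limiting distribution of $\bar\theta_T$ under (1) has not been determined, nor has it been decided when replay preserves the rate in (2).

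The closest mathematical work concerns reinforced processes. A transition at eigenvalue $1/2$ is classical for urns and for recursions with step $1/t$ (Freedman, 1965; Zhang, 2016). Related transitions occur for self-interacting chains (Del Moral and Miclo, 2004) and for random walks with power-law memory (Laulin, 2022). Under uniform replay, the parameter and the empirical law of the buffer form a two-time-scale recursion. Central limit theorems for such recursions are given by Mokkadem and Pelletier (2006) and Hu et al. (2024). For general $w$ there is no such finite-dimensional description, and we work with an integral equation instead.

### 1.1 Contributions

1. For the window rule, we prove a functional central limit theorem. The only cost of replay is that $\Gamma$ in (2) becomes $\Gamma+S/m$.
2. For the proportional rule, we find the exact condition for the $T^{-1/2}$ rate. Under it, the limit has three independent Gaussian components, and its covariance exceeds $V_0$ even as $m\to\infty$.
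3. When the condition fails, we prove a logarithmic slowdown at the threshold and an almost sure polynomial slowdown below it. Every proportional rule suffers the latter on some two-action problem.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean and operator norms and $M^{\mathsf H}$ for the conjugate transpose. A matrix is *positive stable* if all its eigenvalues have positive real part. The $\sigma$-field generated by the first $t$ steps is $\mathcal F_t$, and $W$ is a standard Brownian motion of the appropriate dimension. All proofs are in the Supplementary Material.

## 2 Replay from a Growing Window

A small example shows how feedback arises.

**Example 1.** Consider episodes of length one with actions $z\in\{-1,1\}$ and reward $1+\mu z$, where $\mu>0$. The agent fits $Q_\theta(z)=\theta z$ and picks $z$ with probability proportional to $\exp\{\lambda Q_\theta(z)\}$, where $0<\lambda<1$. The Q-learning direction is
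$$F(\theta,z)=z(1+\mu z-\theta z)=z+\mu-\theta .$$
Since $\sum_z z\pi_\theta(z)=\tanh(\lambda\theta)$, the target is the unique solution of $\theta^*=\mu+\tanh(\lambda\theta^*)$. Here
$$A=1,\qquad S=\Gamma=\operatorname{sech}^2(\lambda\theta^*),\qquad B=g:=\lambda\operatorname{sech}^2(\lambda\theta^*).$$
An overestimate of $\theta^*$ puts extra copies of $z=1$ in the buffer, and replaying them sustains the overestimate. As $\mu$ ranges over $(0,\infty)$, the gain $g$ ranges over $(0,\lambda)$. Hence every $g\in(0,1)$ occurs.

We use the following local conditions.

**Assumption 1 (Smoothness).** The maps $\theta\mapsto P_\theta$ and $\theta\mapsto F(\theta,z)$ are measurable, and twice continuously differentiable near $\theta^*$. The matrix $P_{\theta^*}$ has a unique stationary law $\pi$, and $\sum_z\pi(z)h(z)=0$.

**Assumption 2 (Consistency).** $\theta_t\to\theta^*$ almost surely.

For linear Q-learning with Boltzmann exploration, the smoothness requirement holds when the greedy actions at $\theta^*$ are unique. Assumption 2 separates the question of fluctuations from that of convergence. Section 5 gives a sufficient condition for it, which covers Example 1.

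**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $A-B$ be positive stable. Under the window rule with $1/2<\beta<\alpha$,*
$$
\frac1{\sqrt T}\sum_{0\le t<\lfloor \tau T\rfloor}(\theta_t-\theta^*)\xrightarrow{d}(A-B)^{-1}(\Gamma+S/m)^{1/2}W(\tau)\quad\text{in }D([0,1],\mathbb R^d).
$$

The stability condition is the usual one for the algorithm without replay. Although replay decorrelates successive minibatches, the long-run covariance $\Gamma$ of the data remains in the limit. The additional term can be made small by increasing $m$.

## 3 Limiting Distribution under Proportional Replay

Under the proportional rule, a replayed transition may come from a much less accurate policy than the current one. An error of size $t^{-s}$ is seen through the buffer as an error of size $t^{-s}\,\mathbb EU^{-s}$. This leads to the following definition.

**Definition 1 (Characteristic roots).** For complex $s$ with $\operatorname{Re}s<1$, let
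$$\hat w(s)=\int_0^1u^{-s}w(u)\,du,\qquad J(s)=\{A-\hat w(s)B\}^{-1}.$$
A *root* is a solution of $\det\{A-\hat w(s)B\}=0$ in this half-plane. Let $s_*$ be the smallest real part of a root, with $s_*=1$ if there is none.

**Assumption 3 (Stability).** The matrix $A$ is positive stable and $s_*>0$.

The first condition says that learning from a frozen buffer is locally stable. The second says that all modes $t^{-s}$ of the feedback loop decay. Each half-plane $\operatorname{Re}s\le c<1$ contains finitely many roots (Section A.3), so $s_*$ is well defined. It does not depend on $\eta$, $\alpha$ or $m$.

**Theorem 2.** *Let Assumptions 1–3 hold under the proportional rule, and suppose $s_*>1/2$. Then*
$$\sqrt T(\bar\theta_T-\theta^*)\xrightarrow{d}\phi_{\rm stat}+\phi_{\rm age}+\phi_{\rm sam},$$
*where the three terms are independent centered Gaussian vectors. The covariance of $\phi_{\rm stat}$ is $V_0$. With $s=1/2+iy$ and $\omega(dy)=dy/\{2\pi(1/4+y^2)\}$, the other two covariances are*
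$$
V_{\rm age}=\int_{\mathbb R}\{\hat w(s)J(s)-J(0)\}\,\Gamma\,\{\hat w(s)J(s)-J(0)\}^{\mathsf H}\,\omega(dy),\qquad
V_{\rm sam}=\frac1m\int_{\mathbb R}J(s)SJ(s)^{\mathsf H}\,\omega(dy).
$$
*Moreover, $v^\top V_{\rm age}v>0$ whenever $v^\top V_0v>0$.*

The first term is the limit without replay. The second arises because transitions collected at different times receive unequal total influence. The third comes from drawing the minibatches. Only the third shrinks with $m$, so larger batches cannot recover the covariance in (2).

The next theorem shows that the condition $s_*>1/2$ is sharp. Define the random convergence exponent
$$\kappa=\sup\{\gamma:\ |\bar\theta_T-\theta^*|=O(T^{-\gamma})\},$$
and put $s_\dagger=\max\{s_*,\,1/4,\,\alpha-1/2\}$.

**Theorem 3.** *Let Assumptions 1–3 hold under the proportional rule. If $s_*\le1/2$, then $\sqrt T(\bar\theta_T-\theta^*)$ is not bounded in probability. More precisely:*

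1. *Suppose $s_*=1/2$, and let $p$ be the largest order of a pole of $J$ on $\operatorname{Re}s=1/2$. Then $\{T/\log^{2p-1}T\}^{1/2}|\bar\theta_T-\theta^*|$ is bounded in probability. For some $c>0$, it exceeds $c$ with probability at least $c$ for all large $T$.*
2. *Suppose $s_*<1/2$. Almost surely, $\kappa$ is the real part of a root and $s_*\le\kappa\le s_\dagger<1/2$. In particular, $\kappa=s_*$ if no root has real part in $(s_*,s_\dagger]$.*
3. *In the last case, suppose also that $s_*$ is the only root on $\operatorname{Re}s=s_*$ and is a simple pole of $J$. Then $T^{s_*}(\bar\theta_T-\theta^*)\to Y_\infty$ almost surely, where $\mathbb P(Y_\infty=0)=0$.*

No nondegeneracy condition on the noise is needed, because resampling excites every mode of the feedback loop (Lemma A.4). Discarding a burn-in period does not remove the slowdown. In case 3, the average over any fixed final fraction of the iterates also has exact order $T^{-s_*}$.

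**Corollary 1 (No feedback).** *Let Assumptions 1–3 hold with $B=0$. Then Theorem 2 applies, with total covariance*
$$A^{-1}(c_w\Gamma+S/m)A^{-\top},\qquad c_w=\mathbb E\{1/\max(U,U')\}>1,$$
*where $U,U'$ are independent with density $w$. For uniform replay, $c_w=2$.*

We have $B=0$ when the behavior policy is fixed. We also have $B=0$ when the temporal difference error at $\theta^*$ has mean zero at every state–action pair, as in tabular Q-learning. For these algorithms, the slowdown therefore requires both a changing policy and a nonzero Bellman residual.

**Corollary 2 (Recency weights).** *Let Assumptions 1–3 hold with $w(u)=qu^{q-1}$, $q\ge1$. Let $\lambda_+$ be the largest real part of an eigenvalue of $A^{-1}B$. Then $s_*=\min\{1,q(1-\lambda_+)\}$, and $\sqrt T(\bar\theta_T-\theta^*)$ is bounded in probability if and only if $\lambda_+<1-1/(2q)$. For uniform replay, the threshold is $1/2$.*

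## 4 Confidence Intervals under Replay

The random scaling method of Lee et al. (2022) studentizes the average by the path of the iterates. For a fixed $v\in\mathbb R^d$, let
$$
\widehat V_T=\frac1{T^2}\sum_{t=1}^T\Big\{\sum_{k=0}^{t-1}v^\top(\theta_k-\bar\theta_T)\Big\}^2,\qquad 
\mathcal T_T=\frac{\sqrt T\,v^\top(\bar\theta_T-\theta^*)}{\widehat V_T^{1/2}} .
$$
The nominal $95\%$ interval is $v^\top\bar\theta_T\pm c_{0.975}(\widehat V_T/T)^{1/2}$. Here $c_{0.975}\approx6.747$ is the $0.975$ quantile of $\mathcal T=W(1)[\int_0^1\{W(\tau)-\tau W(1)\}^2d\tau]^{-1/2}$ (Abadir and Paruolo, 1997).

**Proposition 1.** *(a) Under the conditions of Theorem 1, if the limiting variance in direction $v$ is positive, then $\mathcal T_T\xrightarrow{d}\mathcal T$. The interval is therefore asymptotically valid.*

*(b) In case 3 of Theorem 3 with $d=1$ and $v=1$, almost surely*
$$\mathcal T_T^2\to\frac{3(3-2s_*)(3-s_*)}{2s_*^2}.$$
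*The coverage of the interval therefore tends to zero whenever $s_*\le0.4$.*

In case (b), the error is a slow drift. The path looks stable even though its average is far from $\theta^*$ on the scale of the interval.

## 5 Convergence Conditions and Examples

Write $\bar F(\theta,\theta')=\sum_z\pi_{\theta'}(z)F(\theta,z)$. The next condition requires the restoring force to dominate the sensitivity of the policy. Conditions of this type are used without replay by Melo et al. (2008) and Zou et al. (2019).

**Proposition 2.** *Let Assumption 1 hold. Suppose the iterates stay in a compact convex set $\Theta$ with $\theta^*$ in its interior, and $F$ is bounded on $\Theta\times\mathcal Z$. Suppose $P_\theta$ is twice continuously differentiable and has a unique stationary law on a neighborhood of $\Theta$. Finally, suppose that for some $a>b\ge0$,*
$$
\langle\theta-\theta^*,\bar F(\theta,\theta')\rangle\le-a|\theta-\theta^*|^2+b|\theta-\theta^*||\theta'-\theta^*|\qquad(\theta,\theta'\in\Theta).\tag{3}
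$$
*Then Assumption 2 holds under both rules (with $\beta>0$), Assumption 3 holds for every $w$, and $A-B$ is positive stable.*

Condition (3) guarantees the $T^{-1/2}$ rate for the windows in Theorem 1. It guarantees this for no proportional rule.

**Corollary 3.** *In Example 1, take $\eta\le1$ and $|\theta_0-\mu|\le1$.*

1. *Under the window rule with $1/2<\beta<\alpha$, for every $g\in(0,1)$,*
$$\sqrt T(\bar\theta_T-\theta^*)\xrightarrow dN\Big(0,\frac{S(1+1/m)}{(1-g)^2}\Big).$$
2. *Under uniform replay with $g<1/2$,*
$$\sqrt T(\bar\theta_T-\theta^*)\xrightarrow dN\Big(0,\ \frac S{(1-g)^2}+\frac S{(1-g)^2(1-2g)}+\frac S{m(1-2g)}\Big).$$
*For $g=1/2$, the error has exact order $(T^{-1}\log T)^{1/2}$ in the sense of Theorem 3. For $g>1/2$, $T^{1-g}(\bar\theta_T-\theta^*)$ converges almost surely to a nonzero limit.*
3. *For every density $w$, the interval $(1/\hat w(1/2),1)$ is nonempty. For every $g$ in it, $\kappa<1/2$ almost surely.*

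For instance, when $g=0.9$, the error is of order $T^{-1/2}$ with a window and of order $T^{-1/10}$ with uniform replay. In the latter case the interval of Section 4 has limiting coverage zero.

## 6 Conclusion and Discussion

For stable stochastic approximation with proportional replay, the equation $\det\{A-\hat w(s)B\}=0$ decides whether the $T^{-1/2}$ rate survives. When it does, replay adds two independent terms to the classical limit. When it does not, larger batches cannot restore the rate, but a sublinear window can, provided the algorithm without replay is locally stable. These are asymptotic statements, and they are compatible with the known finite-time benefits of replay.

Some questions remain open. If further roots have real part in $(s_*,s_\dagger]$, we expect that $\kappa=s_*$ still holds, but we prove only that $\kappa$ is the real part of a root in $[s_*,s_\dagger]$. We also do not treat windows with $\beta\notin(1/2,\alpha)$, infinite state spaces, or data-dependent replay priorities.

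## References

Abadir, K. M. and Paruolo, P. (1997). Two mixed normal densities from cointegration analysis. *Econometrica* 65.

Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.* 35.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32.

Del Moral, P. and Miclo, L. (2004). On convergence of chains with occupational self-interactions. *Proc. R. Soc. A* 460.

Di-Castro, S., Mannor, S. and Di Castro, D. (2022). Analysis of stochastic processes through replay buffers. *ICML*.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

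Fedus, W. et al. (2020). Revisiting fundamentals of experience replay. *ICML*.

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.* 19.

Freedman, D. A. (1965). Bernard Friedman's urn. *Ann. Math. Statist.* 36.

Fujimoto, S., van Hoof, H. and Meger, D. (2018). Addressing function approximation error in actor-critic methods. *ICML*.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hu, J., Doshi, V. and Eun, D. Y. (2024). Central limit theorem for two-timescale stochastic approximation with Markovian noise: Theory and applications. *AISTATS*.

Laulin, L. (2022). Introducing smooth amnesia to the memory of the elephant random walk. *Electron. Commun. Probab.* 27.

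Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*.

Li, X., Yang, W., Liang, J., Zhang, Z. and Jordan, M. I. (2023). A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*.

Lim, H.-D. and Lee, D. (2023). Finite-time analysis of temporal difference learning with experience replay. arXiv preprint.

Lin, L.-J. (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning* 8.

Melo, F. S., Meyn, S. P. and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.

Mnih, V. et al. (2015). Human-level control through deep reinforcement learning. *Nature* 518.

Mokkadem, A. and Pelletier, M. (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.* 16.

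Nagaraj, D., Wu, X., Bresler, G., Jain, P. and Netrapalli, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*.

Nakul, M., Li, T. and Pananjady, A. (2026). Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Ramaswamy, A. and Hüllermeier, E. (2022). Deep Q-learning: Theoretical insights from an asymptotic analysis. *IEEE Trans. Artif. Intell.* 3.

Szlak, L. and Shamir, O. (2021). Convergence results for Q-learning with experience replay. arXiv preprint.

Xia, X., Zhang, L. and Cai, Z. (2025). Statistical inference for differentially private stochastic gradient descent. arXiv:2507.20560.

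Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* 26.

Zhang, S. and Sutton, R. S. (2017). A deeper look at experience replay. arXiv:1712.01275.

Zou, S., Xu, T. and Liang, Y. (2019). Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*.

# Supplementary Material

## A Auxiliary Results

### A.1 Conventions and Standard Tools

Put $x_t=\theta_{t-1}-\theta^*$ and $X(t)=\sum_{1\le k\le t}x_k$ for real $t>0$, so that $X(T)=T(\bar\theta_T-\theta^*)$. Pathwise bounds hold almost surely, with finite constants that may depend on the path. A constant $C$ does not depend on $t$ or $\varepsilon$, while $C_\varepsilon$ may depend on $\varepsilon$. A *bounded* martingale difference sequence has a deterministic bound.

Let $w_t(k)=\mathbb P(I_{t,1}=k)$, and write $R_ty=\sum_{k\le t}w_t(k)y_k$ for a sequence $y$. Set $N_t=t$ under the proportional rule, for which $w_t(k)=\int_{(k-1)/t}^{k/t}w$. Both rules satisfy
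$$
\max_kw_t(k)+\sum_{k<t}|w_t(k+1)-w_t(k)|\le\frac C{N_t},\qquad \sum_kw_t(k)k^{-\gamma}\le Ct^{-\gamma}\quad(0\le\gamma<1).\tag{A.1}
$$
We use three standard facts.

**(T1)** Let $y_k$ be bounded martingale differences and $a_{t,k}$ deterministic matrices. Then almost surely
$$\sum_{k\le t}a_{t,k}y_k=O\Big\{\Big(\sum_k|a_{t,k}|^2\Big)^{1/2}\log 2t\Big\}.$$
This also holds uniformly over polynomially many weight arrays for each $t$. It follows from Azuma's inequality and the Borel–Cantelli lemma.

**(T2)** Let $H$ be positive stable and $\Pi_{t,k}=\prod_{j=k+1}^t(I-\eta_jH)$. A quadratic Lyapunov norm gives $|\Pi_{t,k}|\le C\exp(-c\sum_{j=k+1}^t\eta_j)$. Splitting sums at $t/2$ then gives, for $\gamma\ge0$,
$$|\Pi_{t,0}|+\sum_{k\le t}|\Pi_{t,k}|\eta_kk^{-\gamma}\le Ct^{-\gamma},\qquad\sum_{k\le t}|\Pi_{t,k}|^2\eta_k^2\le C\eta_t .$$

**(T3)** Consider a martingale difference array $(y_{T,k})_{k\le T}$ whose entries are bounded by deterministic constants tending to zero. If the sum of its conditional covariances tends in probability to a constant $\Sigma$, then $\sum_ky_{T,k}\xrightarrow dN(0,\Sigma)$. If the sum over $k\le\tau T$ tends to $\tau\Sigma$ for every $\tau$, then the partial sum process converges to $\Sigma^{1/2}W$. See Hall and Heyde (1980, Corollary 3.1) and Ethier and Kurtz (1986, Theorem 7.1.4).

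### A.2 Linearization

**Lemma A.1.** *Let Assumptions 1 and 2 hold under either rule, with $\beta>1/2$ for the window rule. There are bounded martingale differences $\xi_t,\zeta_t$ and a number $\alpha_0\in(1/2,1)$ such that*
$$x_{t+1}=x_t+\eta_t\{-Ax_t+BR_tx+R_t\xi+\zeta_t+\rho_t\},\tag{A.2}$$
$$|\rho_t|\le C\{|x_t|^2+R_t(|x|^2)+t^{-\alpha_0}\}.\tag{A.3}$$
*Moreover, $\mathbb E(\xi_t\zeta_t^\top\mid\mathcal F_{t-1})=0$, and almost surely*
$$\mathbb E(\zeta_t\zeta_t^\top\mid\mathcal F_{t-1})\to S/m,\qquad \frac1t\sum_{k\le t}\mathbb E(\xi_k\xi_k^\top\mid\mathcal F_{k-1})\to\Gamma.\tag{A.4}$$

*Proof.* We use the Poisson equation method (Benveniste et al., 1990). Treat laws as row vectors, and let $e_z$ be the point mass at $z$.

Uniqueness of $\pi$ makes $I-P_\theta+\mathbf 1\pi$ invertible at $\theta^*$. It is therefore invertible on a closed ball $\mathcal U$ around $\theta^*$, which we take inside the region of smoothness. On $\mathcal U$, the stationary law is unique and equals $\pi_\theta=\pi(I-P_\theta+\mathbf 1\pi)^{-1}$. Both $\pi_\theta$ and $L_\theta=(I-P_\theta+\mathbf 1\pi_\theta)^{-1}$ are twice continuously differentiable, and $(I-P_\theta)L_\theta=I-\mathbf 1\pi_\theta$. Define
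$$\nu_t=(e_{Z_t}-e_{Z_{t-1}}P_{\theta_{t-1}})L_{\theta_{t-1}},\qquad\psi_t=e_{Z_t}P_{\theta_t}L_{\theta_t},$$
setting each to zero when its parameter is outside $\mathcal U$. Then $\nu_t$ is a bounded martingale difference and $\psi_t$ is bounded.

Eventually all iterates lie in $\mathcal U$ and $|\theta_t-\theta_{t-1}|=O(\eta_t)$. From then on,
$$e_{Z_t}=\pi_{\theta_{t-1}}+\nu_t+\psi_{t-1}-\psi_t+O(\eta_t).\tag{A.5}$$
Let $D\pi$ be the derivative of $\pi_\theta$ at $\theta^*$. Absorbing finitely many initial terms in the constant, we obtain for all $t$
$$e_{Z_t}=\pi+D\pi[x_t]+\nu_t+\psi_{t-1}-\psi_t+O(\eta_t+|x_t|^2).\tag{A.6}$$

Let $\hat\pi_t=\sum_kw_t(k)e_{Z_k}$ be the law of a replayed transition given the buffer. Summation by parts and (A.1) give
$$\hat\pi_t=\pi+D\pi[R_tx]+R_t\nu+O\{N_t^{-1}+\eta_t+R_t(|x|^2)\}.\tag{A.7}$$
By (T1), $R_t\nu=O(N_t^{-1/2}\log2t)$. Since $x_t$ is bounded, Jensen's inequality yields
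$$|\hat\pi_t-\pi|^2\le C\{R_t(|x|^2)+N_t^{-1}\log^22t\}\to0 .$$

Now set $\xi_t=\sum_z\nu_t(z)h(z)$ and
$$\zeta_t=1\{\theta_{t-1}\in\mathcal U\}\Big\{\frac1m\sum_jF(\theta_{t-1},Z_{I_{t,j}})-\sum_z\hat\pi_t(z)F(\theta_{t-1},z)\Big\}.$$
For large $t$, Taylor's theorem gives
$$\sum_z\hat\pi_t(z)F(\theta_{t-1},z)=\sum_z\hat\pi_t(z)h(z)-Ax_t+O(|x_t|^2+|\hat\pi_t-\pi|^2).$$
Substituting (A.7) proves (A.2) and (A.3). We may take any $\alpha_0>1/2$ that is smaller than $\alpha$ and, for the window rule, smaller than $\beta$.

Given $\mathcal F_{t-1}$ and $Z_t$, the vector $\xi_t$ is fixed and $\zeta_t$ is centered. This gives the orthogonality. When $\theta_{t-1}\in\mathcal U$, the conditional covariance of $\zeta_t$ is $m^{-1}\operatorname{Cov}_{\hat\pi_t}F(\theta_{t-1},\cdot)$. Changing $Z_t$ changes $\hat\pi_t$ by $O(1/N_t)$, so the first limit in (A.4) follows.

Finally, put $\tilde h=L_{\theta^*}h$ and $\Sigma(z)=\operatorname{Cov}_{P_{\theta^*}(z,\cdot)}\tilde h$. By continuity, $\mathbb E(\xi_t\xi_t^\top\mid\mathcal F_{t-1})=\Sigma(Z_{t-1})+o(1)$. Averaging (A.6) shows that the empirical law of $Z_1,\dots,Z_t$ tends to $\pi$. The second limit in (A.4) is thus $\sum_z\pi(z)\Sigma(z)$. This equals $\Gamma$, because for the stationary chain $\sum_th(Z_t)$ and the martingale $\sum_t\{\tilde h(Z_t)-P_{\theta^*}\tilde h(Z_{t-1})\}$ differ by a bounded amount. ∎

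We record two consequences. Fix $0<\gamma<\alpha/2$ and put $\Lambda_t=\max_{k\le t}k^\gamma|x_k|$. Since $x_k\to0$, the ratio $|x_k|^2/|x_k|$ is arbitrarily small for all but finitely many $k$. Those finitely many indices contribute $O(1/N_t)$ to $R_t(|x|^2)$. Hence, for every $\varepsilon>0$,
$$|\rho_t|\le t^{-\gamma}(\varepsilon\Lambda_t+C_\varepsilon).\tag{A.8}$$

Next let $M_\xi(t)=\sum_{k\le t}\xi_k$ and $M_\zeta(t)=\sum_{k\le t}\zeta_k$. Both are $O(\sqrt t\log2t)$. Dividing (A.2) by $\eta_t$ and summing gives
$$AX(t)-B\sum_{k\le t}R_kx=\sum_{k\le t}R_k\xi+M_\zeta(t)+\sum_{k\le t}\rho_k-D(t),\tag{A.9}$$
where $D(t)=\sum_{k\le t}(x_{k+1}-x_k)/\eta_k$. Summation by parts gives
$$|D(t)|\le Ct^{\alpha-\gamma}\Lambda_{t+1}.\tag{A.10}$$

### A.3 The Integral Equation

Let $\mathcal B$ be the class of measurable, locally bounded vector or matrix functions on $(0,\infty)$ that vanish on $(0,1)$. For $f\in\mathcal B$, define
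$$\mathcal Kf(t)=\int_0^1f(tu)\frac{w(u)}u\,du,\qquad\tilde f(s)=\int_1^\infty f(t)t^{s-2}dt .$$
If $\operatorname{Re}s<1$ and the second integral converges absolutely, Fubini's theorem gives
$$\widetilde{\mathcal Kf}(s)=\hat w(s)\tilde f(s).\tag{A.11}$$

Since $w$ has bounded variation, integration by parts gives $|\hat w(s)|\le C/|1-s|$ for $\operatorname{Re}s<1$. As $A$ is invertible, $J$ is bounded outside a compact subset of each half-plane $\operatorname{Re}s\le c<1$. By analyticity, that half-plane contains finitely many roots $s_j$.

The next lemma is a multiplicative form of the classical resolvent expansion for Volterra equations (Gripenberg et al., 1990).

**Lemma A.2.** *For $f\in\mathcal B$, the equation $AY-B\mathcal KY=f$ has a unique solution $Y=\mathcal Sf$ in $\mathcal B$. It has the form*
$$\mathcal Sf(t)=A^{-1}f(t)+\int_0^1r(u)f(tu)\frac{du}u\tag{A.12}$$
*for a matrix function $r$ that is locally bounded on $(0,1]$. Furthermore:*

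*(a) If $0<\gamma<s_*$, then $\sup_{v\le t}v^{\gamma-1}|\mathcal Sf(v)|\le C\sup_{v\le t}v^{\gamma-1}|f(v)|$ for all $t$.*

*(b) If $\gamma\in(0,1)$ is not the real part of a root and $f(t)=O(t^{1-\gamma})$, then*
$$\mathcal Sf(t)=-\sum_{\operatorname{Re}s_j<\gamma}\operatorname*{Res}_{s=s_j}\big\{t^{1-s}J(s)\tilde f(s)\big\}+O(t^{1-\gamma}).$$
*Each residue is $t^{1-s_j}$ times a polynomial in $\log t$ whose degree is less than the order of the pole of $J$ at $s_j$.*

*Proof.* Put $G=A^{-1}B$, and let $w^{*k}$ be the density of a product of $k$ independent copies of $U$. Then
$$w^{*k}(u)\le\|w\|_\infty^k\frac{\log^{k-1}(1/u)}{(k-1)!},$$
and $\mathcal K^k$ is the operator $\mathcal K$ with $w$ replaced by $w^{*k}$. Thus $G^k\mathcal K^kY(t)\to0$ for every $Y\in\mathcal B$. Iterating the equation gives existence, uniqueness and (A.12), with $r=\sum_{k\ge1}G^kA^{-1}w^{*k}$.

For sufficiently negative $\operatorname{Re}s$, termwise integration gives
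$$\int_0^1u^{-s}\{r(u)-GA^{-1}w(u)\}\,du=G^2\hat w(s)^2J(s)=J(s)-A^{-1}-\hat w(s)GA^{-1}.$$
This function is $O(|s|^{-2})$ at infinity and has the same principal parts as $J$. We may therefore apply Mellin inversion and move the contour to any root-free line $\operatorname{Re}s=c<1$. For almost every $u\in(0,1]$, this yields
$$r(u)=-\sum_{\operatorname{Re}s_j<c}\operatorname*{Res}_{s=s_j}\{u^{s-1}J(s)\}+O(u^{c-1}).$$

For (a), take $c\in(\gamma,s_*)$. The sum is empty, and $\int_0^1u^{c-1-\gamma}du<\infty$.

For (b), take $c\in(\gamma,1)$ so that no root has real part in $[\gamma,c]$. The term $O(u^{c-1})$ contributes $O(t^{1-\gamma})$ to (A.12). After the substitution $v=tu$, the root $s_j$ contributes
$$-\int_1^t\operatorname*{Res}_{s=s_j}\{(v/t)^{s-1}J(s)\}f(v)\frac{dv}v .$$
Since $\operatorname{Re}s_j<\gamma$, extending this integral to $\infty$ changes it by $O(t^{1-\gamma})$. Write the residue as an integral over a small circle and apply Fubini's theorem to obtain the stated term. ∎

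**Lemma A.3.** *Let Assumptions 1–3 hold under the proportional rule. Define the adapted process $\mathcal E\in\mathcal B$ by*
$$AX-B\mathcal KX=\mathcal KM_\xi+M_\zeta+\mathcal E.\tag{A.13}$$
*Almost surely, $\kappa\ge\min(s_*,\alpha/2)$, and for every $0<\gamma<\min(\kappa,\alpha/2)$,*
$$\mathcal E(t)=O(t^{1-2\gamma}+t^{\alpha-\gamma}+t^{1-\alpha_0}).\tag{A.14}$$

*Proof.* We first replace the sums in (A.9) by $\mathcal K$. For $j\le t$,
$$\sum_{j\le k\le t}w_k(j)=\int_{j-1}^j\sum_{j\le k\le t}\frac{w(y/k)}k\,dy .$$
The function $v\mapsto w(y/v)/v$ on $[j,\infty)$ has supremum and total variation $O(1/j)$. The inner sum therefore equals $\int_{y/t}^{y/j}w(u)\,du/u+O(1/j)$. This integral differs from $\int_{j/t}^1w(u)\,du/u$ by at most $2\|w\|_\infty\log(j/y)$, and $\int_{j-1}^j\log(j/y)\,dy=O(1/j)$. Since $x_j$ and $\xi_j$ are bounded,
$$\sum_{k\le t}R_kx=\mathcal KX(t)+O(\log2t),\qquad\sum_{k\le t}R_k\xi=\mathcal KM_\xi(t)+O(\log2t).$$
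Thus (A.9) gives
$$\mathcal E(t)=\sum_{k\le t}\rho_k-D(t)+O(\log2t).\tag{A.15}$$

Next we bound the iterates by their partial sums. Fix $0<\gamma<\alpha/2$, and put $\Xi_t=\sup_{v\le t}v^{\gamma-1}|X(v)|$. Summation by parts and (A.1) give $|R_tx|\le Ct^{-\gamma}\Xi_t$, and (T1) gives $R_t\xi=O(t^{-\gamma})$. Unroll (A.2) using (T2) with $H=A$. The $\zeta$ terms contribute $O(t^{-\alpha/2}\log2t)$ by (T1). With (A.8), we obtain
$$\Lambda_{t+1}\le C\Xi_t+C\varepsilon\Lambda_t+C_\varepsilon .$$
Since $\Lambda_t\le\Lambda_{t+1}<\infty$, a small choice of $\varepsilon$ yields
$$\Lambda_{t+1}\le C(1+\Xi_t).\tag{A.16}$$

Let $f$ be the right side of (A.13). Its first two terms are $O(\sqrt t\log2t)$. Because $\alpha<1$, equations (A.8), (A.10), (A.15) and (A.16) give, for every $\varepsilon>0$,
$$|f(t)|\le t^{1-\gamma}(\varepsilon\Xi_t+C_\varepsilon).$$
If $\gamma<s_*$, Lemma A.2(a) implies $\Xi_t\le C\varepsilon\Xi_t+C_\varepsilon$. Hence $\Xi_t$ is bounded, which proves $\kappa\ge\min(s_*,\alpha/2)$.

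Finally, let $\gamma<\min(\kappa,\alpha/2)$. Then $\Xi_t$ is bounded by the definition of $\kappa$, and $\Lambda_t$ is bounded by (A.16). Substituting (A.3) and (A.10) in (A.15) proves (A.14). The exceptional null sets do not depend on $\gamma$. ∎

**Lemma A.4.** *Let $s$ be a root, and let $v\ne0$ satisfy $v^{\mathsf H}\{A-\hat w(s)B\}=0$. Then $v^{\mathsf H}Sv>0$.*

*Proof.* Otherwise $v^{\mathsf H}h(z)=0$ whenever $\pi(z)>0$. If $\pi(z)=0$, then $\theta^*$ is an interior minimum of $\theta\mapsto\pi_\theta(z)$, so the gradient vanishes there. Every term of $v^{\mathsf H}B$ is thus zero. It follows that $v^{\mathsf H}A=0$, which contradicts the invertibility of $A$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

We first compute the total replay weight $c_{j,t}=\sum_{k=j}^tw_k(j)$ of transition $j$. The sequence $k-N_k$ starts at zero, has increments in $\{0,1\}$ and tends to infinity. The last time $k(j)$ at which $j$ lies in the window therefore satisfies $k(j)-j+1=N_{k(j)}$.

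It follows that $1\le c_{j,\infty}\le N_{k(j)}/N_j$ and $k(j)-j=O(j^\beta)$. Since $\beta>1/2$, we have $N_{k(j)}-N_j=O(j^{2\beta-1})$. Hence
$$0\le c_{j,t}\le C\quad(j\le t),\qquad c_{j,t}=1+O(j^{\beta-1})\quad(j\le t-N_t).\tag{B.1}$$

Fix $0<\gamma<\alpha/2$. We show that $\Lambda_t$ is bounded. For large $t$ and $t-N_t<k\le t$, sum (A.2) over $k\le j<t$. There are at most $N_t$ terms, all with $j\ge t/2$. By (A.1), (A.8) and (T1), uniformly in $j$ and $k$,
$$|-Ax_j+BR_jx+\rho_j|\le Ct^{-\gamma}(1+\Lambda_t),\qquad|R_j\xi|\le Ct^{-\beta/2}\log t,$$
$$\Big|\sum_{j=k}^{t-1}\eta_j\zeta_j\Big|\le Ct^{\beta/2-\alpha}\log t .$$
Because $\beta<\alpha$, for every $\varepsilon>0$ we get
$$|R_tx-x_t|\le Ct^{\beta-\alpha-\gamma}(1+\Lambda_t)+Ct^{\beta/2-\alpha}\log 2t\le t^{-\gamma}(\varepsilon\Lambda_t+C_\varepsilon).$$
Thus (A.2) becomes
$$x_{t+1}=\{I-\eta_t(A-B)\}x_t+\eta_t(R_t\xi+\zeta_t+\rho_t'),$$
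where $\rho_t'$ also satisfies (A.8).

Unroll this recursion using (T2) with $H=A-B$. The coefficient of $\xi_j$ is $a_{t,j}=\sum_k\Pi_{t,k}\eta_kw_k(j)$. By Cauchy–Schwarz and (B.1),
$$\sum_j|a_{t,j}|^2\le\sum_jc_{j,t}\sum_k|\Pi_{t,k}|^2\eta_k^2w_k(j)\le C\eta_t .$$
By (T1), the $\xi$ and $\zeta$ terms each contribute $O(t^{-\alpha/2}\log2t)$. Hence $\Lambda_{t+1}\le C\varepsilon\Lambda_t+C_\varepsilon$. Taking $\varepsilon$ small gives $x_t=O(t^{-\gamma})$.

Now (B.1) gives
$$\sum_{k\le t}R_kx-X(t)=\sum_{j\le t}(c_{j,t}-1)x_j=O(t^{\beta-\gamma}).$$
It also gives $\sum_{j\le t}(c_{j,t}-1)^2=O(t^\beta)$, so $\sum_{k\le t}R_k\xi-M_\xi(t)=O(t^{\beta/2}\log2t)$ by (T1). Substituting in (A.9),
$$(A-B)X(t)=M_\xi(t)+M_\zeta(t)+O\big(t^{1-2\gamma}+t^{\alpha-\gamma}+t^{1-\alpha_0}+t^{\beta/2}\log2t\big).$$
For $\gamma$ close to $\alpha/2$, the remainder is $o(\sqrt t)$ almost surely. Its maximum over $t\le T$ is then $o(\sqrt T)$. The theorem follows from Lemma A.1 and (T3). ∎

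### B.2 Proof of Theorem 2

We begin with a representation that holds whenever $s_*\ge1/2$. Lemma A.3 gives $\kappa\ge\alpha/2$. Taking $\gamma$ close to $\alpha/2$ in (A.14) shows that $\mathcal E(t)=O(t^{1/2-\delta})$ for some $\delta>0$.

Let $\chi$ be the indicator of $[1,\infty)$. For $u\in(0,1]$, define the deterministic matrices
$$H_1(u)=\mathcal S(\mathcal K\chi\,I)(1/u),\qquad H_2(u)=\mathcal S(\chi I)(1/u).$$
By (A.12), both are continuous on $(0,1]$, and $H_1(1)=0$. We have $M_\xi(t)=\sum_k\chi(t/k)\xi_k$, and likewise for $M_\zeta$. Since $\mathcal K$ and $\mathcal S$ commute with dilations, (A.13) gives
$$X(T)=\sum_{k\le T}\{H_1(k/T)\xi_k+H_2(k/T)\zeta_k\}+\mathcal S\mathcal E(T).\tag{B.2}$$

Now let $s_*>1/2$, and choose $c$ with $1/2<c<\min(s_*,1/2+\delta)$. As $\mathcal K\chi(t)=O(\log2t)$, Lemma A.2(a) gives
$$\mathcal S\mathcal E(T)=O(T^{1-c})=o(\sqrt T),\qquad|H_1(u)|+|H_2(u)|\le Cu^{c-1}.\tag{B.3}$$
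Apply (A.11) to the equations defining $H_1$ and $H_2$, and use $\tilde\chi(s)=1/(1-s)$. For $\operatorname{Re}s<c$, this yields
$$\int_0^1H_1(u)u^{-s}du=\frac{\hat w(s)J(s)}{1-s},\qquad\int_0^1H_2(u)u^{-s}du=\frac{J(s)}{1-s}.\tag{B.4}$$
In particular, $\int_0^1H_1=J(0)=(A-B)^{-1}$. Put $H_0=H_1-J(0)$, so that $\int_0^1H_0=0$.

Consider the martingale difference array in $\mathbb R^{3d}$ given by
$$T^{-1/2}\big(J(0)\xi_k,\ H_0(k/T)\xi_k,\ H_2(k/T)\zeta_k\big),\qquad k\le T.$$
By (B.2) and (B.3), the sum of its three blocks over $k$ equals $\sqrt T(\bar\theta_T-\theta^*)+o(1)$. Its entries are bounded by $CT^{1/2-c}\to0$.

Indices $k\le\varepsilon T$ contribute at most $C\varepsilon^{2c-1}$ to the summed conditional covariance. On $[\varepsilon,1]$, approximate the kernels uniformly by step functions and apply (A.4). The diagonal blocks of the summed conditional covariance then converge almost surely to
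$$V_0,\qquad\int_0^1H_0\Gamma H_0^\top du,\qquad\frac1m\int_0^1H_2SH_2^\top du .$$
The block between the first two components converges to $J(0)\Gamma\int_0^1H_0^\top du=0$. The other off-diagonal blocks vanish because $\xi_k$ and $\zeta_k$ are conditionally orthogonal. By (T3), the three sums converge jointly to independent Gaussian vectors.

Plancherel's theorem in the variable $\log u$, applied to (B.4) on $\operatorname{Re}s=1/2$, identifies the last two covariances with $V_{\rm age}$ and $V_{\rm sam}$. Finally, $v^\top H_0(u)\Gamma H_0(u)^\top v$ is nonnegative and continuous, and equals $v^\top V_0v$ at $u=1$. This proves the strict inequality. ∎

### B.3 Proof of Theorem 3

**The case $s_*=1/2$.** Let $s_j=1/2+iy_j$ be the roots on the critical line. Apply Lemma A.2(b) with $\gamma$ slightly larger than $1/2$. In (B.2), this gives
$$\mathcal S\mathcal E(T)=O(\sqrt T\log^{p-1}T),\qquad|H_1(u)|+|H_2(u)|\le Cu^{-1/2}\log^{p-1}(e/u).$$
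It also gives
$$H_2(u)=u^{-1/2}\log^{p-1}(1/u)\sum_jC_ju^{iy_j}+H_2'(u).$$
The remainder $H_2'(u)$ is $O(u^{\gamma-1})$ if $p=1$, and $O\{u^{-1/2}\log^{p-2}(e/u)\}$ if $p\ge2$. The matrix $C_j$ is a nonzero scalar multiple of the coefficient of $(s-s_j)^{-p}$ in $J$.

At least one $C_j$ is nonzero. The identity $J(s)\{A-\hat w(s)B\}=I$ implies $C_j\{A-\hat w(s_j)B\}=0$. Lemma A.4, applied to the rows of $C_j$, therefore gives $\sum_j\operatorname{tr}(C_jSC_j^{\mathsf H})>0$.

Let $Y_T$ be the martingale sum in (B.2), and put $b_T=T\log^{2p-1}T$. Orthogonality and Burkholder's inequality give $\mathbb E|Y_T|^2\le Cb_T$ and $\mathbb E|Y_T|^4\le Cb_T^2$. For a lower bound, keep only the $\zeta$ terms and use $\mathbb E\zeta_k\zeta_k^\top\to S/m$:
$$\mathbb E|Y_T|^2\ge\frac Tm\sum_{j,l}\operatorname{tr}(C_jSC_l^{\mathsf H})\sum_{k\le T}\frac{\log^{2p-2}(T/k)}k\Big(\frac kT\Big)^{i(y_j-y_l)}-o(b_T).$$
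For $j=l$, the inner sum is asymptotic to $\log^{2p-1}T/(2p-1)$. For $j\ne l$, it is $O(\log^{2p-2}T)$ by Abel summation, since $\sum_{k\le n}k^{-1+iy}$ is bounded for fixed $y\ne0$.

Hence $\mathbb E|Y_T|^2\ge cb_T$ for large $T$. Since $\mathcal S\mathcal E(T)=o(\sqrt{b_T})$ almost surely, the Chebyshev and Paley–Zygmund inequalities prove part 1. Part 1 also shows that $\sqrt T(\bar\theta_T-\theta^*)$ is not bounded in probability.

**The case $s_*<1/2$: excluding fast convergence.** We prove that $\Omega_0=\{\kappa>s_\dagger\}$ is a null event. As in the trap-avoidance arguments of Pemantle (1990) and Brandière and Duflo (1996), the point is that fast convergence would force future noise to cancel a quantity determined by the past.

Choose a root $s_0$ with $\operatorname{Re}s_0=s_*$, and a vector $v\ne0$ with $v^{\mathsf H}\{A-\hat w(s_0)B\}=0$. On $\Omega_0$, we can choose $\gamma$ with
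$$\max(1/4,\alpha-1/2)<\gamma<\min(\kappa,\alpha/2).$$
Then (A.14) gives $\mathcal E(t)=o(\sqrt t)$. Since $s_*<\min(\kappa,1/2)$, the transforms of $X$, $M_\xi$, $M_\zeta$ and $\mathcal E$ converge absolutely at $s_0$.

Transform (A.13) at $s_0$ and multiply by $(1-s_0)v^{\mathsf H}$. The left side vanishes by (A.11). Summation by parts gives $(1-s_0)\widetilde M_\xi(s_0)=\sum_kk^{s_0-1}\xi_k$, and likewise for $\zeta$. Thus, on $\Omega_0$,
$$\sum_{k\ge1}k^{s_0-1}d_k+(1-s_0)\int_1^\infty v^{\mathsf H}\mathcal E(t)t^{s_0-2}dt=0,\qquad d_k=v^{\mathsf H}\{\hat w(s_0)\xi_k+\zeta_k\}.\tag{B.5}$$

On the whole probability space, define
$$Y_n=n^{1/2-s_*}\sum_{k>n}k^{s_0-1}d_k,$$
$$U_n=-n^{1/2-s_*}\Big\{\sum_{k\le n}k^{s_0-1}d_k+(1-s_0)\int_1^nv^{\mathsf H}\mathcal E(t)t^{s_0-2}dt\Big\}.$$
The series converges almost surely and in $L^4$, and $U_n$ is $\mathcal F_n$-measurable. By (B.5) and $\mathcal E(t)=o(\sqrt t)$,
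$$Y_n-U_n\to0\quad\text{almost surely on }\Omega_0.\tag{B.6}$$

We have $\mathbb E(Y_n\mid\mathcal F_n)=0$. Burkholder's inequality gives $\mathbb E(|Y_n|^4\mid\mathcal F_n)\le K$ for a deterministic $K$. Moreover,
$$\sigma_n^2:=\mathbb E(|Y_n|^2\mid\mathcal F_n)\ge n^{1-2s_*}\sum_{k>n}k^{2s_*-2}\,\mathbb E(|v^{\mathsf H}\zeta_k|^2\mid\mathcal F_n).$$
By (A.4) and bounded convergence, the right side tends in $L^1$ to $\sigma^2=v^{\mathsf H}Sv/\{m(1-2s_*)\}$. This is positive by Lemma A.4.

Given $\mathcal F_n$, the variable $|Y_n-U_n|^2$ has mean $\sigma_n^2+|U_n|^2$ and second moment at most $8(K+|U_n|^4)$. Let $\Omega_n=\{|Y_n-U_n|\ge\sigma/2\}$ for $n\ge1$. On $\{\sigma_n^2\ge\sigma^2/2\}$, an event whose probability tends to one, the Paley–Zygmund inequality gives
$$\mathbb P(\Omega_n\mid\mathcal F_n)\ge\frac{(\sigma^2/2+|U_n|^2)^2}{32(K+|U_n|^4)}\ge c$$
for a deterministic $c>0$. Since $\mathbb P(\Omega_0\mid\mathcal F_n)\to1_{\Omega_0}$ in $L^1$,
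$$\mathbb P(\Omega_n\cap\Omega_0)=\mathbb E\{\mathbb P(\Omega_n\mid\mathcal F_n)\,\mathbb P(\Omega_0\mid\mathcal F_n)\}+o(1)\ge c\,\mathbb P(\Omega_0)-o(1).$$
The left side tends to zero by (B.6). Hence $\mathbb P(\Omega_0)=0$.

**The case $s_*<1/2$: identifying the exponent.** Together with Lemma A.3, we now have $0<\kappa\le s_\dagger<1/2$ almost surely. Fix such a path. For $\gamma$ just below $\min(\kappa,\alpha/2)$, both $2\gamma$ and $1-\alpha+\gamma$ exceed $\kappa$. By (A.14), the right side of (A.13) is then $O(t^{1-\gamma'})$ for some $\gamma'\in(\kappa,1/2)$. We may assume that $\gamma'$ is not the real part of a root. Lemma A.2(b) gives vector polynomials $q_j$ with
$$X(t)=\sum_{\operatorname{Re}s_j<\gamma'}t^{1-s_j}q_j(\log t)+O(t^{1-\gamma'}).$$

The $q_j$ cannot all vanish, because $\kappa<\gamma'$. Let $\sigma_0$ be the smallest real part of a root with $q_j\ne0$. Let $\ell$ be the largest degree of $q_j$ among roots with that real part. Then
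$$X(t)=t^{1-\sigma_0}(\log t)^\ell\{\varphi(\log t)+o(1)\},\tag{B.7}$$
where $\varphi(\tau)=\sum_jc_je^{-iy_j\tau}$ has distinct real frequencies and some nonzero coefficient.

The function $\varphi$ is bounded and has mean square $\sum_j|c_j|^2>0$. It is therefore bounded away from zero on a set of positive lower density. Consequently $\kappa=\sigma_0$, which proves part 2. In part 3, we have $\sigma_0=s_*$ and $\ell=0$, and $\varphi$ is a nonzero constant. Thus (B.7) is the assertion.

It remains to show that $X(t)/\sqrt t$ is not bounded in probability. By (B.7) and $\sigma_0<1/2$, the random variable
$$\Delta=\inf_{K\in\mathbb N}\liminf_{L\to\infty}\frac1L\int_0^L1\{|X(e^\tau)|>Ke^{\tau/2}\}\,d\tau$$
is almost surely positive. Fatou's lemma gives $\limsup_t\mathbb P\{|X(t)|>K\sqrt t\}\ge\mathbb E\Delta>0$ for every $K$. ∎

### B.4 Proofs of Corollaries 1 and 2

If $B=0$, there are no roots. We have $H_2=A^{-1}$ and $H_1(u)=A^{-1}\mathbb E[U^{-1}1\{U\ge u\}]$. By the proof of Theorem 2, the total covariance is $\int_0^1(H_1\Gamma H_1^\top+H_2SH_2^\top/m)\,du$. Moreover,
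$$\int_0^1\big(\mathbb E[U^{-1}1\{U\ge u\}]\big)^2du=\mathbb E\frac{\min(U,U')}{UU'}=c_w .$$
For uniform replay, $\max(U,U')$ has density $2u$, so $c_w=2$. This proves Corollary 1.

If $w(u)=qu^{q-1}$, then $\hat w(s)=q/(q-s)$. The roots are those numbers $q(1-\lambda)$ with real part below one, where $\lambda$ ranges over the eigenvalues of $A^{-1}B$. Corollary 2 now follows from Theorems 2 and 3. ∎

### B.5 Proof of Proposition 1

We have $\widehat V_T=T^{-2}\sum_{t\le T}[v^\top\{X(t)-(t/T)X(T)\}]^2$. Part (a) follows from Theorem 1 and the continuous mapping theorem.

In part (b), $X(t)/t^{1-s_*}\to Y_\infty\ne0$. Hence $X(\tau T)/X(T)\to\tau^{1-s_*}$ uniformly on $[0,1]$, almost surely. It follows that
$$\mathcal T_T^{-2}\to\int_0^1(\tau^{1-s_*}-\tau)^2d\tau=\frac{2s_*^2}{3(3-2s_*)(3-s_*)}.$$
The limit of $|\mathcal T_T|$ is decreasing in $s_*$ and exceeds $7.3$ at $s_*=0.4$. For $s_*\le0.4$, the interval therefore eventually excludes $\theta^*$, almost surely. ∎

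## C Proofs for Section 5

### C.1 Proof of Proposition 2

The construction in Lemma A.1 applies with $\Theta$ in place of $\mathcal U$. It gives (A.5) without using consistency. By (A.1) and (T1), $\hat\pi_t=\sum_kw_t(k)\pi_{\theta_{k-1}}+o(1)$. Hence
$$x_{t+1}=x_t+\eta_t\Big\{\sum_kw_t(k)\bar F(\theta_{t-1},\theta_{k-1})+\zeta_t+o(1)\Big\}.$$
Let $\ell=\limsup_t|x_t|<\infty$. Since $R_t(|x|)\le\ell+o(1)$, condition (3) gives
$$|x_{t+1}|^2\le(1-2a\eta_t)|x_t|^2+2\eta_t\{b\ell^2+o(1)\}+2\eta_t\langle x_t,\zeta_t\rangle .$$

The martingale $\sum_t\eta_t\langle x_t,\zeta_t\rangle$ converges, because $\sum_t\eta_t^2<\infty$. Therefore $y_t=|x_t|^2+2\sum_{k\ge t}\eta_k\langle x_k,\zeta_k\rangle$ equals $|x_t|^2+o(1)$ and satisfies
$$y_{t+1}\le(1-2a\eta_t)y_t+2\eta_t\{b\ell^2+o(1)\}.$$
As $\sum_t\eta_t=\infty$, we obtain $\ell^2\le(b/a)\ell^2$. Thus $\ell=0$.

Next put $\theta=\theta^*+\varepsilon x$ and $\theta'=\theta^*+\varepsilon x'$ in (3), and let $\varepsilon\to0$. This gives
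$$\langle x,Ax\rangle-\langle x,Bx'\rangle\ge a|x|^2-b|x||x'|\qquad(x,x'\in\mathbb R^d).$$
Taking $x'=0$ gives $\langle x,Ax\rangle\ge a|x|^2$, and scaling $x'$ to infinity gives $|B|\le b$. Hence $A$ and $A-B$ are positive stable, and $|A^{-1}B|\le b/a<1$. Since $|\hat w(s)|\le1$ for $\operatorname{Re}s\le0$, that half-plane contains no root. Therefore $s_*>0$. ∎

### C.2 Proof of Corollary 3

Because $\eta_t\le1$, each update is a convex combination of $\theta_{t-1}$ and a point of $\Theta=[\mu-1,\mu+1]$. The iterates thus stay in $\Theta$, whose interior contains $\theta^*$. Moreover,
$$\bar F(\theta,\theta')=-(\theta-\theta^*)+\tanh(\lambda\theta')-\tanh(\lambda\theta^*).$$
So (3) holds with $a=1$ and $b=\lambda$, and Proposition 2 applies. Part 1 is then Theorem 1.

For uniform replay, $J(s)=(1-s)/(1-g-s)$. Its only pole is simple and lies at $s_*=1-g$. The claims for $g\ge1/2$ follow from Theorem 3. For $g<1/2$, equation (B.4) gives $H_2(u)=u^{-g}$ and $H_1(u)=(u^{-g}-1)/g$. Hence
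$$\int_0^1H_2^2\,du=\frac1{1-2g},\qquad\int_0^1H_0^2\,du=\frac2{(1-g)(1-2g)}-\frac1{(1-g)^2}=\frac1{(1-g)^2(1-2g)}.$$
This proves part 2.

For any $w$, the function $\hat w$ is continuous and strictly increasing on $[0,1/2]$, with $\hat w(0)=1$. If $1/\hat w(1/2)<g<1$, the equation $g\hat w(s)=1$ has a solution in $(0,1/2)$. Thus $0<s_*<1/2$, and Theorem 3 proves part 3. ∎
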